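# Scenario packing and smaller MIP reformulations of the probabilistic set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The probabilistic set covering problem is $\min\{cx\mid \mathbb P(Ax\ge\xi)\ge p,\ x\in\{0,1\}^N\}$, with $A$ a 0-1 matrix and $\xi$ a random 0-1 vector. For $\xi$ made of independent blocks, Saxena, Goyal and Lejeune gave a MIP reformulation with a constraint for every 0-1 point at which the distribution function of a block reaches $p$. Scenario-based models use a variable for every scenario instead. Let $K$ be the smaller of these two counts for a block with $m$ rows, and suppose that its probabilities have a $B$-bit common denominator. We give an exact reformulation to which the block contributes only $\tilde O(\sqrt{mKB}+m+B)$ variables, constraints and nonzero coefficients. If $x$ must be the only integer variable, $O(m\sqrt{KB}+mB)$ suffice. For an arbitrary distribution on $m$ rows, $\tilde O(m/\varepsilon)$ suffice when an error $\varepsilon$ in $p$ is tolerated. Among mixed 0-1 programs, the first bound on the number of nonzeros is optimal up to logarithmic factors for fixed $p<1$ and $K\le2^{m/2}$ equiprobable scenarios. So is the last, for small $\varepsilon\ge m^{-O(1)}$. The coefficients are long numbers, which is unavoidable at these sizes.

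**Keywords** Probabilistic programming · Set covering · Mixed integer programming · Formulation size

**Mathematics Subject Classification** 90C15 · 90C11 · 90C60

## 1 Introduction

Let $A$ be a 0-1 matrix with row set $M$ and column set $N$, let $\xi$ be a random vector in $\{0,1\}^M$, and let $p\in(0,1]$. The probabilistic set covering problem with costs $c$ is

$$\min\{cx\mid \mathbb P(Ax\ge\xi)\ge p,\ x\in\{0,1\}^N\}.\tag{PSC}$$

We ask how small a mixed integer program equivalent to (PSC) can be.

Beraldi and Ruszczyński [5] solved (PSC) by enumerating Prékopa's $p$-efficient points [14], the minimal 0-1 vectors $z$ with $F(z):=\mathbb P(\xi\le z)\ge p$. Saxena, Goyal and Lejeune [16] replaced this enumeration by a single MIP when $\xi$ splits into independent blocks $\xi^1,\dots,\xi^L$. Let block $t$ have $m_t$ rows and distribution function $F_t$, and put

$$m=|M|,\qquad S_t=\{v\in\{0,1\}^{m_t}\mid F_t(v)\ge p\}.$$

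Their reformulation [16, Theorem 2.2] contains a constraint for every point of every $S_t$. It can therefore be exponential in the block size.

The main alternative uses one variable for each scenario [11, 15]. With $K$ scenarios it has up to order $mK$ nonzero coefficients. Lv, Chen, Chen and Dai [12] treat scenario models of (PSC), with and without blocks, by Benders decomposition. An arbitrary distribution can be replaced by a sample of $O(m/\varepsilon^2)$ scenarios if an error $\varepsilon$ in the reliability level is tolerated (see [10]). This gives $O(m^2/\varepsilon^2)$ nonzeros.

We show that each of these sizes can be reduced to roughly its square root. Suppose that the probabilities of block $t$ have a $B_t$-bit common denominator, and let $K_t$ be the smaller of $|S_t|$ and the number of scenarios of the block. Theorem 3.2 gives an exact reformulation with

$$\tilde O\Big(\sum_{t=1}^L\big(\sqrt{m_tK_tB_t}+m_t+B_t\big)\Big)$$

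nonzeros besides those arising from $A$. Here $\tilde O$ hides polylogarithmic factors. To our knowledge, no earlier reformulation has size polynomial in $m$ and of order $K^{1-\Omega(1)}$ in the number of scenarios, even for equiprobable scenarios. For an arbitrary distribution and tolerance $\varepsilon$ we obtain $\tilde O(m/\varepsilon)$.

Square-root savings are known for the different task of reading one entry of a stored table. Hrubeš and Talebanfard [7] describe any subset of $\{0,1\}^m$ by $O(2^{m/2})$ inequalities in an extended space. Turán and Vatan [18] and Vardi, Yehudai and Shamir [20] store tables in the digits of real constants, for analog circuits and neural networks respectively. We borrow this use of digits. However, the table of $F$ has $2^m$ entries even when there are few scenarios, and each entry is a sum over all of them. Our contribution is a linear system that evaluates this sum without a separate variable or coefficient for each scenario. The other ingredients are credited where they appear.

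Section 2 develops the device, which we call scenario packing. Section 3 derives the reformulation, and Sect. 4 extends it to arbitrary distributions. Section 5 proves the lower bounds, and Sect. 6 lists what remains open.

## 2 Scenario packing

A *reformulation* of (PSC) is a linear system in $x$ and in further continuous or binary variables whose projection on $x$ is the feasible set of (PSC). General integer variables are not allowed. The *size* of a system is its number of nonzero coefficients, right-hand sides included. The size also bounds the number of constraints and the number of variables that occur in them. We write $|A|$ for the number of ones in $A$, and $\lg y=\lceil\log_2 2y\rceil$ for $y\ge1$.

If $\zeta\in\{0,1\}$ and $0\le y\le Y$, the McCormick inequalities

$$0\le y'\le y,\qquad y-Y(1-\zeta)\le y'\le Y\zeta$$

have the unique solution $y'=\zeta y$. We write $[\zeta y]$ for a new variable $y'$ subject to these inequalities.

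Throughout this section we fix a *list*, consisting of vectors $\omega^1,\dots,\omega^K\in\{0,1\}^n$ and positive integer weights $w_1,\dots,w_K$ of sum $W$. We also fix integers $d,\tau\ge1$. Let $\rho=(\rho^1,\dots,\rho^d)$ range over the $d$-tuples of vectors in $\{0,1\}^n$ having at most $\tau$ ones each, and put

$$\lambda_k(\rho)=\prod_{\ell=1}^d(1-\omega^k\cdot\rho^\ell),\qquad \Lambda(\rho)=\sum_{k=1}^Kw_k\lambda_k(\rho).$$

Thus $|\lambda_k(\rho)|\le\tau^d$. Our aim is to recover $\Lambda$ from a sum with far fewer terms.

**Definition 2.1** A *packing* of the list modulo $2^e$ is a function

$$R(\rho)=\sum_{a=1}^G\theta_aC_a(\rho),\qquad C_a(\rho)=\prod_{\ell=1}^d\Big(1+\sum_{i=1}^n\gamma_{ai}\rho^\ell_i\Big),$$

with rational $\theta_a\ge0$ and integers $\gamma_{ai}\ge0$, such that $\lfloor R(\rho)+\tfrac12\rfloor\equiv\Lambda(\rho)\pmod{2^e}$ for all $\rho$.

A small example shows how one product can serve several scenarios. Give the scenarios $(1,0)$ and $(0,1)$ the masses $2/5$ and $3/7$, and let $u_i=1$ mean that row $i$ is uncovered. Consider

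$$\Big(\frac25+\frac37\Big)(1+14u_1)(1+20u_2).$$

At $u=(0,0),(1,0),(0,1),(1,1)$ it equals $\frac25+\frac37$, $12+\frac37$, $17+\frac25$ and $261$. In every case the fractional part is the mass of the covered scenarios.

The general construction uses the Chinese remainder theorem to run many computations at once, as is done in homomorphic encryption [17]. The two-way splitting of the sum resembles the Merlin–Arthur protocol of Aaronson and Wigderson [1].

**Lemma 2.2** *Let $D\ge1$ be an integer and $\beta=\lg(DW\tau^d)$. There are integers $e=O(\beta)$ and $f=O(dD\beta)$, with $2^{e-1}>W\tau^d$ and $f\ge e$, and a packing modulo $2^e$ with $G=\lceil K/D\rceil$ terms. Every $\theta_a$ is a multiple of $2^{-f}$, every $\gamma_{ai}$ is below $2^f$, and $R(\rho)+\frac12<2^f$ for all $\rho$.*

*Proof* Put $e=1+\lg(W\tau^d)$. Pad the list with vectors of weight zero, and index it by the pairs $(a,b)$ with $1\le a\le G$ and $1\le b\le D$.

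Let $q_b$ be the least power of the $b$th prime that is at least $8K\tau^d2^e$, and let $Q=q_1\cdots q_D$. The $b$th prime is $O(D^2)$ and $K\le W$, so $\log q_b=O(\beta)$. The $q_b$ are pairwise coprime. Hence there are integers $0\le\gamma_{ai}<Q$ with

$$\gamma_{ai}\equiv-\omega^{ab}_i\pmod{q_b}\qquad(b=1,\dots,D).$$

With $H=(\tau Q)^d$ it follows that

$$1\le C_a(\rho)\le H,\qquad C_a(\rho)\equiv\lambda_{ab}(\rho)\pmod{q_b}.\tag{2.1}$$

Put $f=e+\lg(8WH)$, which is $O(dD\beta)$. Let $w^*_{ab}$ be $w_{ab}$ rounded down to a multiple of $2^e/q_b$. Let $\theta^*_a=\sum_bw^*_{ab}$, and let $\theta_a$ be $\theta^*_a$ rounded down to a multiple of $2^{-f}$. Then $R\le WH<2^f-\frac12$, and

$$R-\Lambda=\sum_a(\theta_a-\theta^*_a)C_a+\sum_{a,b}w^*_{ab}(C_a-\lambda_{ab})+\sum_{a,b}(w^*_{ab}-w_{ab})\lambda_{ab}.$$

The first sum has absolute value at most $GH2^{-f}\le\frac18$, since $G\le W$. Every term of the second sum is an integer multiple of $2^e$, by (2.1). The third sum has at most $K$ nonzero terms, each of absolute value at most $2^e\tau^d/q_b\le1/(8K)$. So $R$ lies within $\frac14$ of an integer congruent to $\Lambda$ modulo $2^e$. □

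It remains to read the digits of $R+\frac12$. No integer variables are needed for this once the square of the number is available. The argument combines Yarotsky's sawtooth expansion of the square [22], used in MIP models by Beach, Hildebrand and Huchette [3], with folding inequalities in the manner of Ben-Tal and Nemirovski [4].

**Lemma 2.3** *For every $k\ge1$ there is a linear system of size $O(k)$ in continuous variables, among them $\alpha,s,\zeta_1,\dots,\zeta_k$, with the following property. If $\alpha\in[0,1)$ is a multiple of $2^{-k}$ and $s=\alpha^2$, then the system is solvable, and in every solution $\zeta_j$ is the binary digit of $\alpha$ of weight $2^{-j}$.*

*Proof* Consider the constraints

$$g_0=\alpha,\qquad 0\le g_j\le\min\{2g_{j-1},\,2-2g_{j-1}\}\quad(1\le j\le k),\qquad\sum_{j=1}^k4^{-j}g_j=\alpha-s.\tag{2.2}$$

Let $T(y)=\min\{2y,2-2y\}$ and $\varphi(y)=y-y^2$. On $[0,1]$ we have $4\varphi(y)=T(y)+\varphi(T(y))$, and $y+\varphi(y)$ is strictly increasing. The inequalities in (2.2) therefore give $4\varphi(g_{j-1})\ge g_j+\varphi(g_j)$, with equality exactly when $g_j=T(g_{j-1})$. Telescoping yields

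$$\alpha-\alpha^2\ \ge\ \sum_{j=1}^k4^{-j}g_j+4^{-k}\varphi(g_k)\ \ge\ \sum_{j=1}^k4^{-j}g_j .$$

So the last equation of (2.2) forces $g_j=T^j(\alpha)$ for all $j$. These values do solve (2.2), because $T^k(\alpha)\in\{0,1\}$. The same reasoning applies when $\alpha=1$.

Add a second copy of (2.2), in variables $g'_j$, for $\alpha'=\alpha+2^{-k}$ and $s'=s+2^{1-k}\alpha+4^{-k}=(\alpha')^2$. On $[i2^{-j},(i+1)2^{-j}]$ the map $T^j$ is affine with slope $(-1)^i2^j$. Both $\alpha$ and $\alpha'$ lie in this interval for $i=\lfloor2^j\alpha\rfloor$, and the parity of $i$ is the required digit. The equations $g'_j-g_j=2^{j-k}(1-2\zeta_j)$ complete the system. □

**Proposition 2.4** *Suppose that in each $\rho^\ell$ at most $\tau$ coordinates are variables and the others are the constant $0$. Let $D,\beta,e$ be as in Lemma 2.2. There is a linear system of size*

$$O\big(d\tau\lceil K/D\rceil+dD\beta\big)$$

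*in $\rho$ and continuous variables, among them $\zeta_0,\dots,\zeta_{e-1}$, with the following property. For every 0-1 value of $\rho$, the system is solvable if and only if $\Lambda(\rho)\ge0$, and every solution has $\zeta\in\{0,1\}^e$ and $\sum_j2^j\zeta_j=\Lambda(\rho)$. Its coefficients are rationals with $O(dD\beta)$ bits.*

*Proof* Take the packing of Lemma 2.2. Given a variable $y$ with value in $[0,2^f]$, impose

$$y_{a0}=\theta_ay,\qquad y_{a\ell}=y_{a,\ell-1}+\sum_i\gamma_{ai}\,[\rho^\ell_i\,y_{a,\ell-1}]\qquad(1\le a\le G,\ 1\le\ell\le d).\tag{2.3}$$

The sum runs over the variable coordinates of $\rho^\ell$, and the products use the bound $Y=4^f$. By induction on $\ell$, the variable $y_{a\ell}$ equals $\theta_ay$ times the first $\ell$ factors of $C_a$. This value is at most $yR\le4^f$, so the bound is valid. Thus (2.3) has a unique solution, it satisfies $\sum_ay_{ad}=yR$, and its size is $O(d\tau G)$.

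One copy of (2.3) with $y=1$ produces a variable equal to $R$. A second copy with $y=R$ produces $R^2$. The number $\alpha=2^{-f}(R+\frac12)$ is a multiple of $2^{-2f}$ in $[0,1)$, and $\alpha^2$ is an affine function of $R$ and $R^2$. Lemma 2.3 with $k=2f$ then provides all binary digits of $R+\frac12$, at size $O(f)$.

Let $\zeta_j$ now denote the digit of $R+\frac12$ of weight $2^j$. By Definition 2.1, $\sum_{j=0}^{e-1}2^j\zeta_j$ is the residue of $\Lambda$ modulo $2^e$. Recall that $|\Lambda|<2^{e-1}$. If $\Lambda\ge0$, the residue is $\Lambda$ and $\zeta_{e-1}=0$. If $\Lambda<0$, then $\zeta_{e-1}=1$. Adding the constraint $\zeta_{e-1}=0$ finishes the proof. □

## 3 MIP formulation

The function of the list that (PSC) requires is

$$\Phi(z)=\sum_{k:\ \omega^k\le z}w_k .$$

With $u=\mathbf 1-z$ it equals $\sum_kw_k\prod_{i=1}^n(1-\omega^k_iu_i)$, which has the form of $\Lambda$ with $d=n$ factors. The number of digits in Proposition 2.4 grows with $d$, so fewer factors are preferable. The next lemma uses auxiliary binary vectors to make $d$ polylogarithmic. It adapts the isolation method of Valiant and Vazirani [19] and the probabilistic polynomials of Aspnes et al. [2]. The squares and the first factor ensure that a poor choice of these vectors can only underestimate $\Phi$.

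**Lemma 3.1** *Let $h=4\lg n\lg K$, $z\in\{0,1\}^n$ and $u=\mathbf 1-z$. Then*

$$\Phi(z)=\max\Big\{\sum_{k=1}^Kw_k\,(1-\omega^k\cdot u)\prod_{\ell=1}^h(1-\omega^k\cdot r^\ell)^2\ \Big|\ r^\ell\in\{0,1\}^n,\ r^\ell\le u\ \text{ for all }\ell\Big\}.$$

*Proof* If $\omega^k\le z$, then $\omega^k\cdot u=\omega^k\cdot r^\ell=0$ and the $k$th term is $w_k$. Otherwise $\omega^k\cdot u\ge1$ and the term is nonpositive. It is zero if $\omega^k\cdot r^\ell=1$ for some $\ell$. It suffices to achieve this for all such $k$ at once.

For each $j=1,\dots,\lg n$ draw $4\lg K$ independent vectors $r\le u$, keeping each one of $u$ independently with probability $2^{-j}$. Suppose that $\omega^k\cdot u=\nu\ge1$. Take $j=\lg\nu$, so that $\mu=\nu2^{-j}\in(\frac14,\frac12]$. Each vector drawn for this $j$ satisfies $\omega^k\cdot r=1$ with probability

$$\mu(1-2^{-j})^{\nu-1}\ge\mu(1-\mu)\ge\tfrac3{16}.$$

All of them fail with probability at most $(13/16)^{4\lg K}\le1/(2K)$. A union bound over $k$ completes the proof. □

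**Theorem 3.2** *Let $\xi^1,\dots,\xi^L$ be independent, and let all probabilities of $\xi^t$ be multiples of $1/W_t$ for a positive integer $W_t$. Put $B_t=\lg W_t$, and let $K_t$ be the smaller of $|S_t|$ and the size of the support of $\xi^t$.*

*(a) (PSC) has a reformulation of size*

$$O\Big(|A|+\sum_{t=1}^L\big(\sqrt{m_tK_tB_t}+m_t+B_t\big)\lg^3m_t\,\lg K_t\Big)$$

*with $O(\sum_tm_t\lg m_t\lg K_t)$ binary variables besides $x$.*

*(b) (PSC) has a reformulation of size*

$$O\Big(|A|+\sum_{t=1}^Lm_t\big(\sqrt{K_tB_t}+B_t\big)\Big)$$

*in which all variables other than $x$ are continuous.*

*Proof* The constraints

$$x_j\le z_i\ \text{ whenever }A_{ij}=1,\qquad z\le Ax,\qquad0\le z\le\mathbf 1\tag{3.1}$$

have size $O(|A|+m)$. For binary $x$ they force $z=\min\{\mathbf 1,Ax\}$. Then $\mathbb P(Ax\ge\xi)=F(z)=\prod_tF_t(z^t)$, where $z^t$ is the part of $z$ in block $t$.

*The lists.* We attach to block $t$ a list of $K_t$ vectors, with function $\Phi_t$, and an argument $\hat z^t$.

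- If $K_t$ is the size of the support, list the scenarios $\omega$ with weights $W_t\,\mathbb P(\xi^t=\omega)$, and let $\hat z^t=z^t$. Then $\Phi_t(\hat z^t)=W_tF_t(z^t)$.
- Otherwise list the vectors $(v,\mathbf 1-v)$ for $v\in S_t$, with weights $W_tF_t(v)$, and let $\hat z^t=(z^t,\mathbf 1-z^t)$. Here $(v,\mathbf 1-v)\le\hat z^t$ means $v=z^t$. So $\Phi_t(\hat z^t)$ is $W_tF_t(z^t)$ if $z^t\in S_t$, and is $0$ otherwise.

In both cases the dimension $n$ is at most $2m_t$, and $K_t\le W_t$. The total weight is at most $W_t^2$, and $0\le\Phi_t(\hat z^t)\le W_t$. Since $F(z)\ge p$ implies $z^t\in S_t$ for all $t$,

$$F(z)\ge p\iff\prod_{t=1}^L\frac{\Phi_t(\hat z^t)}{W_t}\ge p.\tag{3.2}$$

*The block systems.* Fix $t$ and let $u=\mathbf 1-\hat z^t$. For (a), introduce binary vectors $r^1,\dots,r^h\le u$ as in Lemma 3.1, and apply Proposition 2.4 with

$$\rho=(u,r^1,r^1,\dots,r^h,r^h),\qquad d=2h+1,\qquad\tau=n,\qquad D=\big\lceil\sqrt{m_tK_t/B_t}\,\big\rceil .$$

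For (b), let $\rho^i$ be $u_i$ times the $i$th unit vector, and apply it with

$$d=n,\qquad\tau=1,\qquad D=\big\lceil\sqrt{K_t/B_t}\,\big\rceil .$$

Call the resulting system $\Sigma_t$. In either case, every solution of $\Sigma_t$ contains the binary digits $\zeta_{tj}$ of an integer $\Lambda_t$ with $0\le\Lambda_t\le\Phi_t(\hat z^t)$, and some solution has $\Lambda_t=\Phi_t(\hat z^t)$.

*The program.* We link the blocks by a probability chain (compare [13]):

$$\begin{aligned}\min\quad&cx\\ \text{s.t.}\quad&(3.1),\ \Sigma_1,\dots,\Sigma_L,\\&W_t\pi_t=\textstyle\sum_j2^j\,[\zeta_{tj}\,\pi_{t-1}]\qquad t=1,\dots,L,\\&\pi_0=1,\quad\pi_L\ge p,\quad x\in\{0,1\}^N.\end{aligned}\tag{MIP}$$

The products use the bound $Y=1$. By induction, $\pi_t=\prod_{t'\le t}\Lambda_{t'}/W_{t'}\in[0,1]$. For a given $x$, the largest attainable value of $\pi_L$ is therefore $\prod_t\Phi_t(\hat z^t)/W_t$. By (3.2), (MIP) is a reformulation of (PSC).

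*The size.* We drop the index $t$ and use $\lg K\le B$. In (a) we have $d=O(\lg m\lg K)$ and $\beta=O(B+d\lg m)=O(B\lg^2m)$. Moreover,

$$m\lceil K/D\rceil\le\sqrt{mKB}+m,\qquad DB\le\sqrt{mKB}+B.$$

Proposition 2.4 now gives the stated term for the block. The constraints $r^\ell\le u$ and the chain add $O(dm+\beta)$, which this term absorbs. The new binary variables are the $hn$ coordinates of $r^1,\dots,r^h$.

In (b) we have $\beta=O(B)$, and the block contributes $O(m\lceil K/D\rceil+mDB)=O(m\sqrt{KB}+mB)$. □

The construction is deterministic and takes polynomial time once the lists are given. Randomness enters only the proof of Lemma 3.1. Apart from $p$, each coefficient belonging to a block has a bit length bounded by that block's term in the size estimate.

Other values of $D$ trade size for precision. For $1\le D\le K_t$, the construction in (a) represents block $t$ by $\tilde O(m_tK_t/D+DB_t)$ coefficients of $\tilde O(DB_t)$ bits each.

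For a comparison with [16], take one block with $B_1$ polynomial in $m$. The reformulation of [16] has at least $|S_1|$ constraints, while (MIP) has $m^{O(1)}\sqrt{|S_1|}$ nonzeros besides those of (3.1). If the block consists of $K$ equiprobable scenarios, (MIP) has $\tilde O(\sqrt{mK}+m)$ such nonzeros, however large $S_1$ is.

## 4 Arbitrary distributions

Theorem 3.2 assumes rational probabilities. For $L=1$ this assumption can be avoided. If there are $K$ $p$-efficient points, replace $\xi$ by the uniform distribution on them and $p$ by $1/K$. The feasible set does not change, and the theorem applies with $W_1=K$. For several blocks, the assumption can be dropped at all but a small set of reliability levels.

**Proposition 4.1** *Let the independent blocks have arbitrary real probabilities, and let $0<\delta<1$. For all $p$ outside a set of Lebesgue measure at most $\delta$, both conclusions of Theorem 3.2 hold with $B_t=O(m+\lg(1/\delta))$.*

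*Proof* Take $W_t=\lceil L4^m/\delta\rceil$ for every $t$. Form the lists as before, round their weights down to integers, and delete the vectors of weight zero. A list has at most $2^m$ vectors, so $\Phi_t/W_t$ decreases by at most $\delta2^{-m}/L$. All factors in (3.2) lie in $[0,1]$, so their product decreases by at most $\delta2^{-m}$. Hence (3.2) remains true unless $p\in(F(z)-\delta2^{-m},F(z)]$ for one of the $2^m$ points $z$. The rest of the proof is unchanged. □

If a small error in $p$ is acceptable, neither independence nor a bound on the support is needed. An *$\varepsilon$-reformulation* is a system as in Sect. 2 that accepts every binary $x$ with $\mathbb P(Ax\ge\xi)\ge p+\varepsilon$ and rejects every binary $x$ with $\mathbb P(Ax\ge\xi)<p-\varepsilon$.

**Proposition 4.2** *For every distribution of $\xi$, every $p$ and every $0<\varepsilon<1$, (PSC) has an $\varepsilon$-reformulation of size $O\big(|A|+\frac m\varepsilon\lg^5\frac m\varepsilon\big)$.*

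*Proof* Draw $K=\lceil m/\varepsilon^2\rceil$ independent copies of $\xi$, and let $\hat F$ be their empirical distribution function. By Hoeffding's inequality, the probability that $|\hat F(z)-F(z)|>\varepsilon$ for some $z$ is at most $2^{m+1}\exp(-2m)<1$. Fix a sample for which this does not happen. Apply Theorem 3.2(a) to it, with $L=1$ and $W_1=K$. □

## 5 Lower bounds

In this section $A$ is the $m\times m$ identity matrix and $L=1$. Systems may have arbitrary real coefficients and any number of binary variables. We count feasible sets by sign patterns, following Hrubeš and Talebanfard [7]. The tool is Warren's bound [21], in the form stated in [7]. It implies that $T\ge s$ real polynomials of degree at most $s$ in $s$ variables have at most $(24T)^s$ sign patterns in $\{-,0,+\}^T$.

**Lemma 5.1** *For $s\ge m$, at most $2^{O(s^2)}$ subsets of $\{0,1\}^m$ are projections of systems of size at most $s$.*

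*Proof* After doubling $s$, we may assume that all constraints are inequalities. Delete empty rows and unused auxiliary variables, and pad with zeros. The system becomes $Cy\ge b-E(x,x')$, with $s$ rows, $y\in\mathbb R^s$ and $x'\in\{0,1\}^s$. There are $2^{O(s\lg s)}$ ways to choose $s$ positions in $(C,b,E)$ that contain all nonzeros. Fix one choice and regard these entries as unknowns.

For fixed $(x,x')$, solvability in $y$ is determined by the signs of the minors of $[\,C\mid b-E(x,x')\,]$. To see this, note first that the signs determine the rank $k$ of $C$. If the system is solvable, a minimal face of its solution set contains a point of the following kind: for some nonsingular $k\times k$ submatrix of $C$, its rows hold with equality and the variables outside its columns vanish. At such a point, the slack of any other row is a quotient of two minors, up to a sign that depends only on the indices.

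There are at most $4^s$ pairs $(x,x')$, and at most $2^{2s+1}$ minors for each. Every minor is a polynomial of degree at most $s$ in the unknowns. By Warren's bound there are $2^{O(s^2)}$ sign patterns, and each determines the projection. □

**Theorem 5.2** *Let $0<p<1$ and $3/(1-p)\le K\le2^{m/2}$. There is a sample of $K$ points whose empirical distribution forces every reformulation of (PSC) to have size $\Omega\big(m+\sqrt{(1-p)mK}\big)$.*

*Proof* Take $\lceil pK\rceil-1$ copies of the zero vector and $K'=K-\lceil pK\rceil+1$ distinct vectors with $\lfloor m/2\rfloor$ ones. Note that $K'>(1-p)K\ge3$. The minimal feasible points are exactly these $K'$ vectors, so different choices give different feasible sets.

Suppose that all these instances have reformulations of size at most $s$. In one of them, every coordinate equals $1$ in some minimal feasible point. Every $x_i$ must then occur in a constraint, so $s\ge m$. This settles the claim for bounded $m$. For large $m$, the number of feasible sets is at least

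$$\Big(\frac{2^m}{(m+1)K'}\Big)^{K'}\ge2^{mK'/4}.$$

Lemma 5.1 gives $s^2=\Omega(mK')$. □

Thus, for fixed $p$ and samples in this range, Theorem 3.2(a) is optimal up to logarithmic factors. The exponent of $|S_1|$ is optimal too. Letting $K'$ be half the number of vectors with $\lfloor m/2\rfloor$ ones, the same count gives size $\Omega(2^{m/2}/m^{1/4})$, while $|S_1|\le2^m$ and $B_1=O(m)$.

The count also explains the long coefficients. There are only $2^{O(s(\ell+\lg s))}$ systems of size $s\ge m$ with $\ell$-bit coefficients. For fixed $p$, the instances of Theorem 5.2 therefore require $\ell+\lg s=\Omega(mK/s)$.

The lower bound for Proposition 4.2 uses a family of distributions modelled on the itemset sketching bounds of Liberty, Mitzenmacher, Thaler and Ullman [9].

**Theorem 5.3** *For every $\nu>0$ there are $\varepsilon_0,c_0>0$ and $m_0$ with the following property. If $m\ge m_0$ and $m^{-\nu}\le\varepsilon\le\varepsilon_0$, then for $p=\frac12$ and some distribution, every $\varepsilon$-reformulation of (PSC) has size at least $c_0m/\varepsilon$.*

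*Proof* Put

$$k=\lceil2\nu\rceil+1,\qquad n=\Big\lfloor\frac m{2k+3}\Big\rfloor,\qquad\kappa=\big\lfloor(48\cdot6^k\varepsilon)^{-2}\big\rfloor ,$$

and write $[n]=\{1,\dots,n\}$. For small $\varepsilon_0$ and large $m_0$ we have $1\le\kappa\le n^k$. Fix a set $V\subseteq[n]^k$ of size $\kappa$. We use $n$ selector rows, $n$ data rows, and $2kn$ key rows indexed by $[k]\times[n]\times\{\pm1\}$. At least $n$ rows remain spare.

Each $\sigma\in\{\pm1\}^{[n]\times V\times[n]}$ defines a distribution function $F_\sigma$ as follows. Draw $j\in[n]$, $a\in V$ and $\eta\in\{\pm1\}^k$ uniformly and independently. The scenario has ones in selector row $j$, in the key rows $(\ell,a_\ell,\eta_\ell)$ for $\ell\in[k]$, and in the data rows $i$ with $\sigma_{jai}\ne\eta_1\cdots\eta_k$.

For $J\subseteq[n]$, $u\in\{\pm1\}^{k\times n}$ and $i\in[n]$, let $z$ cover the selector rows in $J$, the key rows $(\ell,b,u_{\ell b})$ for all $\ell$ and $b$, and all data rows except $i$. With $\chi_a(u)=\prod_\ell u_{\ell a_\ell}$,

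$$F_\sigma(z)=\frac1{2^kn\kappa}\sum_{j\in J}\sum_{a\in V}\frac{1+\sigma_{jai}\chi_a(u)}2 .$$

By the Gilbert–Varshamov bound, there is a family of $2^{\Omega(n^2\kappa)}$ arrays $\sigma$ any two of which differ in at least $n^2\kappa/4$ places. Take two members $\sigma,\sigma'$ and put

$$P_{ji}(u)=\tfrac12\sum_{a\in V}(\sigma_{jai}-\sigma'_{jai})\chi_a(u).$$

Let $\Delta_{ji}\le\kappa$ be the number of its nonzero terms, so that $\mathbb EP_{ji}^2=\Delta_{ji}$ for uniform $u$. Bonami's inequality [6] states that $\mathbb EP^4\le9^k(\mathbb EP^2)^2$ for every polynomial $P$ of degree at most $k$ in independent uniform signs. Together with Hölder's inequality it gives

$$\mathbb E|P_{ji}|\ge3^{-k}\sqrt{\Delta_{ji}}\ge3^{-k}\Delta_{ji}/\sqrt\kappa .$$

Since $\sum_{j,i}\Delta_{ji}\ge n^2\kappa/4$, some $i$ and $u$ satisfy $\sum_j|P_{ji}(u)|\ge3^{-k}n\sqrt\kappa/4$. Let $J$ consist of the indices with $P_{ji}(u)>0$, or of those with $P_{ji}(u)<0$, whichever carry at least half of this sum. For the corresponding $z$,

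$$|F_\sigma(z)-F_{\sigma'}(z)|\ge\frac{6^{-k}}{8\sqrt\kappa}\ge6\varepsilon.\tag{5.1}$$

We now move this difference to the level $\frac12$. Let $g=\lg(1/\varepsilon)$, which is below $n$ for large $m_0$. Let $F_0$ be the distribution function that gives the unit vectors of $g+1$ spare rows the masses $2^{-1},\dots,2^{-g},2^{-g}$. By choosing the spare coordinates of $z$, we can make $F_0(z)$ any multiple of $2^{-g}$ in $[0,1]$ without changing $F_\sigma(z)$. The instance attached to $\sigma$ has distribution function $\frac12(F_\sigma+F_0)$.

By (5.1) and symmetry, assume that $F_\sigma(z)\ge F_{\sigma'}(z)+6\varepsilon$. Choose the spare coordinates so that

$$1+2\varepsilon\le F_\sigma(z)+F_0(z)<1+3\varepsilon .$$

Every $\varepsilon$-reformulation for $\sigma$ accepts $x=z$, and every one for $\sigma'$ rejects it. The family therefore requires $2^{\Omega(n^2\kappa)}$ different projections. If size $s$ suffices for all its members, Lemma 5.1 gives $\max\{s,m\}\ge c_0m/\varepsilon$, with $c_0$ depending only on $\nu$. Taking $\varepsilon_0<c_0$ yields the claim. □

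## 6 Concluding remarks

An exact MIP model of (PSC) needs neither a constraint for every point of $S_t$ nor a variable for every scenario. Up to logarithmic factors, and in the ranges of Sect. 5, the worst-case number of nonzeros needed for the probabilistic constraint is $\sqrt{mK}+m$ for $K$ equiprobable scenarios. For an arbitrary distribution with tolerance $\varepsilon$ it is $m/\varepsilon$. Earlier work such as [8] made the number of binary variables independent of the number of scenarios, whereas the present bounds apply to the whole system.

The results concern size only. We make no claim about the strength of the linear relaxation, and the smallest formulations require exact arithmetic.

Three questions remain open. The first is whether the dependence on $B_t$ can be removed for several blocks and every $p$. The second is whether the bound of Theorem 3.2(a) can be reached with $x$ as the only integer variable. The third is the least possible number of constraints when dense rows are allowed, which our lower bounds on nonzeros do not determine.
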